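# A Square-Root Law for Estimating Random Subspaces of Large Dimension from Noisy Canonical Projections

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a Gaussian $r$-dimensional subspace of $\mathbb R^m$ from the spans of $m-r$ noisy projections, each onto $r+1$ coordinates. Suppose that $r$ is large, $m\ge 2r$, and the noise is Gaussian with standard deviation $\varsigma\in[r^{-1/20},1]$. We prove that the smallest root-mean-square chordal error, over all sampling patterns and all estimators, has order $\sqrt{r\varsigma}$. In this range the error need not grow with $m$, but it cannot be linear in the noise with a dimension-free constant.

## I. Introduction

This paper asks how much the perturbation bound of Srivastava and Pimentel-Alarcón [1] can be improved if both the sampling pattern and the estimator may be redesigned. We work in the model of their experiments. Let $\mathbb U\subset\mathbb R^m$ be spanned by an $m\times r$ matrix $U$ with independent standard normal entries. For $\Omega_i\subset\{1,\dots,m\}$, let $U_{\Omega_i}$ consist of the rows of $U$ indexed by $\Omega_i$, and put

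$$V_i=U_{\Omega_i}+\varsigma Z_i,\qquad i=1,\dots,N, \tag{1}$$

where the $Z_i$ are standard normal matrices, independent of each other and of $U$.

An *estimator* is any rule, possibly randomized, that maps the column spans of $V_1,\dots,V_N$ to an $r$-dimensional subspace $\hat{\mathbb U}$. It may depend on $\varsigma$ and on the pattern $\{\Omega_i\}$. It does not see the matrices $V_i$ themselves, because a projection comes with no preferred basis. Writing $P$ for orthogonal projectors, we measure error by the chordal distance

$$d_{\mathbb G}(\mathbb U,\hat{\mathbb U})=\tfrac1{\sqrt2}\|P_U-P_{\hat U}\|_F=\|P_{\hat U}^\perp P_U\|_F\le\sqrt{\min(r,m-r)}.$$

The sampling conditions are those of [1], [2]:

> **C1.** Every $\Omega_i$ has $r+1$ elements.
>
> **C2.** The number of sets is $N=m-r$.
>
> **C3.** Any $k\ge1$ of the sets cover at least $k+r$ coordinates.

Given C1 and C2, condition C3 characterizes noiseless identifiability of almost every subspace [2]. Let $b_i$ be a unit normal to the span of $V_i$, padded with zeros to lie in $\mathbb R^m$, and let $B=[b_1,\dots,b_N]$. Write $\sigma(\cdot)$ for the smallest singular value. Under C1–C3, it is shown in [1] that

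$$d_{\mathbb G}(\mathbb U,\ker B^{\mathsf T})\le\frac{\epsilon\sqrt{2r(m-r)}}{\delta\,\sigma(B)},\qquad \epsilon=\max_i\|\varsigma Z_i\|,\quad\delta=\min_i\sigma(V_i). \tag{2}$$

That paper closes by asking for bounds that avoid $\sigma(B)$ and behave well as $m-r$ grows.

**In this paper** we determine the best such bound, up to a constant factor, when $m\ge2r$ and the following condition holds for a sufficiently large absolute constant $r_0$:

> **R.** $r\ge r_0$ and $r^{-1/20}\le\varsigma\le1$.

Say that $\Omega_i$ has a *unique coordinate* if one of its elements lies in no other set of the pattern.

> **Theorem 1.** Let $m>r$, and let C1, C2 and R hold. Suppose that $u$ of the sets have a unique coordinate. Then in model (1) every estimator satisfies
> $$\mathbb E\,d_{\mathbb G}^2(\mathbb U,\hat{\mathbb U})\ \ge\ \frac1{100}\cdot\frac{r(m-r)}{m}\Big(\varsigma+\frac um\Big).$$

> **Theorem 2.** Let $m\ge2r$, and let R hold. There are a pattern satisfying C1–C3, depending only on $(m,r,\varsigma)$, and an estimator such that in model (1)
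> $$\mathbb E\,d_{\mathbb G}^2(\mathbb U,\hat{\mathbb U})\ \le\ C\,r\varsigma,$$
> where $C$ is an absolute constant.

The proofs are in Sections III and IV. Together they say that under R, for every $m\ge2r$, the optimal root-mean-square value of the relative error $d_{\mathbb G}/\sqrt r$ has order $\sqrt\varsigma$. Both $\sigma(B)$ and the dependence on $m$ can be removed. The price is a square root of the noise level, and no pattern or estimator avoids it.

**Example 1.** The star pattern $\Omega_i=\{1,\dots,r,r+i\}$ is the better of the two patterns tested in [1]. It has $u=m-r$. Under R with $m\ge2r$, Theorem 1 gives $\mathbb E\,d_{\mathbb G}^2\ge r/400$ for every estimator. At $\varsigma=r^{-1/20}$, the relative error on the star therefore stays bounded away from zero as $r\to\infty$. On the pattern of Theorem 2 it tends to zero.

## II. Motivation

Condition C3 underlies deterministic guarantees for matrix completion [3] and the related problems listed in [1]. To carry those guarantees over to noisy data, one needs to know how much noise a minimal pattern can bear.

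In model (1), $\epsilon$ is typically at least of order $\varsigma\sqrt r$, and $\delta$ is at most of order $r^{-1/2}$. Also $\sigma(B)\le1$. So (2) improves on the trivial bound $\sqrt r$ only when $\varsigma\lesssim1/(r\sqrt{m-r})$. Theorem 2 shows that, for large $r$, a small constant noise level is tolerable.

We know of no earlier lower bound for this problem. The bounds for subspace estimation with missing data in [4], [5] concern partially observed data vectors, rather than a minimal family of projected subspaces.

The closest earlier phenomenon occurs in square random linear systems. There the minimum mean-square error $\lambda$ per coordinate asymptotically solves $\lambda=\varsigma^2/(\varsigma^2+\lambda)$, and so has order $\varsigma$ [6]. In that setting the loss disappears if one chooses an orthogonal design. Theorem 1 shows that, under R, no sampling pattern can play the role of an orthogonal design.

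Several of our tools are borrowed. Lemma 2 uses the comparison of Bingham and angular Gaussian laws from [7]. Lemma 3 is a van Trees argument [8], a method applied to principal subspaces in [9]. Lemma 4 follows the resolvent method of [10], [11]. The Cauchy–Binet average in Lemma 7 is the device behind volume sampling [12].

## III. Proof

We first compute the law of one normal vector (Lemma 1) and show that its quadratic forms concentrate (Lemma 2). We then bound the error of any estimator by a resolvent of $B$ (Lemma 3). Lemmas 4 and 5 bound that resolvent from below.

Throughout, R holds, and $c,C$ denote positive absolute constants that may change from line to line. Put

$$z=\varsigma^2,\qquad n=r+1,\qquad\kappa=r^{-1/3},\qquad\rho=2/(rz).$$

By R,

$$\kappa/z^2\le r^{-1/12}\varsigma,\qquad\kappa^2z^3r\ge r^{1/30},\qquad\rho/z\le\kappa^2. \tag{3}$$

An event holds *with overwhelming probability* (w.o.p.) if it fails with probability at most $\exp(-r^c)$. We use the following standard facts [13], [14], [15].

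- *Bounded differences.* If each of $k$ independent variables can change $f$ by at most $\rho$, then $\mathbb P(|f-\mathbb Ef|>t)\le2e^{-2t^2/(k\rho^2)}$.
- *Efron–Stein.* For a function $f$ of independent variables, $\operatorname{Var}f\le\sum_j\mathbb E(f-f_j)^2$ whenever $f_j$ does not depend on the $j$th variable.
- *Hanson–Wright.* For a standard normal vector $\xi$, $\mathbb P(|\xi^{\mathsf T}M\xi-\operatorname{tr}M|>t)\le2\exp(-c\min\{t^2/\|M\|_F^2,\,t/\|M\|\})$.
- *Gaussian singular values.* Those of a $k\times r$ standard normal matrix, $k\ge r$, lie within $\sqrt r+t$ of $\sqrt k$ with probability at least $1-2e^{-t^2/2}$.

Fix a set $\omega$ of $n$ coordinates. Let $b$ be a unit normal to the span of $U_\omega+\varsigma Z$, with a random sign. Let $O_b$ be an $n\times r$ orthonormal basis of $b^\perp$. Put $A=O_b^{\mathsf T}U_\omega$ and

$$g(A)=\mathbb E_G|\det(A+\varsigma G)|,$$

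where $G$ is an $r\times r$ standard normal matrix.

**Lemma 1 (Law of a normal vector).** Up to a constant independent of $U$, the density of $b$ given $U$ is

$$e^{-\|U_\omega^{\mathsf T}b\|^2/(2z)}\,g(A). \tag{4}$$

Let $\mathbb Q$ be the law obtained by deleting the factor $g(A)$ from the joint density of $(U,b)$ and renormalizing. Then, for every event $\mathcal E$,

$$\mathbb P(\mathcal E)\le\sqrt{2r\,\mathbb Q(\mathcal E)},\qquad\text{and}\qquad\mathbb E\|\nabla\log g(A)\|_F^2\le\frac{2\log(2r)}z. \tag{5}$$

*Proof.* Write $U_\omega+\varsigma Z=O_bY$. By the Blaschke–Petkantschin formula [16], Lebesgue measure on $n\times r$ matrices is a constant multiple of $|\det Y|\,dY\,db$. Moreover,

$$\|O_bY-U_\omega\|_F^2=\|Y-A\|_F^2+\|U_\omega^{\mathsf T}b\|^2.$$

Integrating over $Y$ gives (4).

Extend $\mathbb Q$ to $(U,b,Y)$ by setting $Y=A+\varsigma G$. Then $d\mathbb P/d\mathbb Q$ is proportional to $|\det Y|$, and under $\mathbb Q$ the entries of $Y$ are independent $N(0,1+z)$. The variable $|\det G|$ is a product of independent chi variables $\chi_1,\dots,\chi_r$. Their means $\mu_k$ satisfy $\mu_k\mu_{k+1}=k$ and $\mu_k\ge\sqrt{2/\pi}$. Hence

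$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^2=\frac{r!}{(\mu_1\cdots\mu_r)^2}=\frac r{\mu_1\mu_r}\le2r. \tag{6}$$

Cauchy–Schwarz gives the first part of (5).

Let $\nu$ be the law of $Y$ given $(U,b)$ under $\mathbb P$. Differentiating the Gaussian kernel gives $\nabla\log g(A)=(\mathbb E_\nu Y-A)/z$. The variational formula for relative entropy, applied to linear functions, gives

$$\|\mathbb E_\nu Y-A\|_F^2\le2z\,\mathrm{KL}(\nu\,\|\,N(A,zI)).$$

By the chain rule, the mean of this divergence is at most $\mathrm{KL}(\mathbb P\|\mathbb Q)$. By Jensen's inequality and (6), that is at most $\log(2r)$. ∎

For $\eta>0$ and a set $\omega$ of any size, let

$$\Gamma_\omega=z(U_\omega U_\omega^{\mathsf T}+\eta I)^{-1},$$

padded with zeros when needed. By block inversion, adding a coordinate to $\omega$ adds a positive semidefinite matrix of rank one to $\Gamma_\omega$. The next lemma shows that $b$ behaves like a Gaussian vector with covariance $\Gamma_\omega$. In particular, the noise spreads $b$ over many directions.

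**Lemma 2 (Quadratic forms).** There is a deterministic $\eta$ such that $\|\Gamma_\omega\|\le\rho$ for all $\omega$, and the following holds when $|\omega|=n$. We have $\mathbb E\operatorname{tr}\Gamma_\omega=1$. If $\|S\|\le1$ and $S$ is conditionally independent of $b$ given $U$, then

$$|b^{\mathsf T}Sb-\operatorname{tr}(S\Gamma_\omega)|\le\kappa\quad\text{w.o.p.},$$

and the left side has mean at most $2\kappa$.

*Proof.* Let $|\omega|=n$ and $\Gamma=\Gamma_\omega$. Since $U_\omega U_\omega^{\mathsf T}$ is singular, $\mathbb E\operatorname{tr}\Gamma$ decreases continuously from $\infty$ to $0$ as $\eta$ grows. Choose $\eta$ to make it $1$.

Let $y^{\mathsf T}$ be a row of $U_\omega$, and let $U'$ be the square matrix of the other rows. The corresponding diagonal entry of $\Gamma/z$ is

$$\eta^{-1}\big(1+y^{\mathsf T}(U'^{\mathsf T}U'+\eta I)^{-1}y\big)^{-1}.$$

The quadratic form here has mean $\mathbb E\operatorname{tr}(U'U'^{\mathsf T}+\eta I)^{-1}\le1/z$. Jensen's inequality gives $1/z\ge n/(\eta(1+1/z))$. Thus $\eta\ge rz^2/2$, which proves the norm bound.

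Put $\tau=c_1\kappa\varsigma$, with $c_1$ a small constant. Replacing one column of $U_\omega$ changes $\operatorname{tr}\Gamma$ by at most $\rho$. By bounded differences and (3), $|\operatorname{tr}\Gamma-1|\le\tau$ w.o.p.

Fix such a $U$, fix $S$, and let $\zeta\sim N(0,\Gamma)$. Since $\|\Gamma^{1/2}S\Gamma^{1/2}\|_F^2\le2\rho$, Hanson–Wright gives

$$\mathbb P\big(|\zeta^{\mathsf T}S\zeta-\operatorname{tr}(S\Gamma)|>t\big)\le2e^{-ct^2rz},\qquad0<t\le1. \tag{7}$$

Let $x=\zeta/\|\zeta\|$, so that $|x^{\mathsf T}Sx-\zeta^{\mathsf T}S\zeta|\le|1-\|\zeta\|^2|$. Applying (7) to $S$ and to $I$ with $t=\kappa/3$ gives

$$\mathbb P\big(|x^{\mathsf T}Sx-\operatorname{tr}(S\Gamma)|>\kappa\big)\le4e^{-c\kappa^2rz}. \tag{8}$$

On the unit sphere put $q(x)=x^{\mathsf T}\Gamma^{-1}x/n$. The density of $x$ is proportional to $q^{-n/2}$. The $\mathbb Q$-density of $b$ given $U$ is proportional to $e^{-nq/2}$. The ratio of the second to the first is therefore $h/\mathbb Eh(x)$, where

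$$h=(qe^{1-q})^{n/2}\le1.$$

Now $q(x)=\zeta^{\mathsf T}\Gamma^{-1}\zeta/(n\|\zeta\|^2)$, and the numerator is $\chi_n^2$. By Chebyshev's inequality and (7), $|q(x)-1|\le4\tau$ with probability at least $1/2$. Hence $\mathbb Eh(x)\ge\frac12e^{-Cr\tau^2}$.

Replacing $x$ by $b$, drawn from $\mathbb Q$, thus multiplies (8) by at most $2e^{Cc_1^2\kappa^2rz}$. For small $c_1$ the product is at most $8e^{-c\kappa^2rz}$. Give $S$ the same conditional law given $U$ under $\mathbb P$ and $\mathbb Q$, which leaves $d\mathbb P/d\mathbb Q$ unchanged. Then (5) transfers the estimate to $\mathbb P$. The bound on the mean follows because the deviation never exceeds $1+n\rho\le r$. ∎

We now return to the whole pattern. Define

$$\Sigma=(I+BB^{\mathsf T}/z)^{-1},\qquad\Lambda=\operatorname{tr}(P_U^\perp\Sigma).$$

Without the factors $g$ in (4), the columns of $U$ would have posterior covariance $\Sigma$. The next lemma shows that these factors cannot help an estimator much. The reason is that a determinant is affine along every direction of rank one.

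**Lemma 3 (Reduction to a resolvent).** Every estimator satisfies

$$\mathbb E\Lambda\le\frac{20m}r\,\mathbb E\,d_{\mathbb G}^2+N\kappa.$$

*Proof.* Condition on $B$ and on the estimator's own randomness. By (4), the posterior density of $U$ is proportional to $e^{-\Psi}$, where

$$\Psi(U)=\tfrac12\operatorname{tr}(U^{\mathsf T}\Sigma^{-1}U)-\sum_i\log g_i,\qquad g_i=g(O_{b_i}^{\mathsf T}U_{\Omega_i}).$$

The function $g$ is convex along rank-one directions. It is also even in each row, so $g\ge g(0)>0$. It is smooth, with derivatives of polynomial growth. These properties justify the integrations by parts below.

Take unit vectors $q\in\hat{\mathbb U}^\perp$ and $e\in\mathbb R^r$. Let $\partial$ be the derivative in the rank-one direction $\Sigma qe^{\mathsf T}$. Integrating by parts and using $\partial^2g_i\ge0$,

$$\mathbb E[(q^{\mathsf T}Ue)\,\partial\Psi]=q^{\mathsf T}\Sigma q,\qquad\mathbb E(\partial\Psi)^2=\mathbb E\,\partial^2\Psi\le q^{\mathsf T}\Sigma q+\sum_i\mathbb E(\partial\log g_i)^2.$$

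The inequality $2ab\le a^2+b^2$ now yields

$$q^{\mathsf T}\Sigma q\le\mathbb E(q^{\mathsf T}Ue)^2+\sum_i\mathbb E(\partial\log g_i)^2.$$

Sum over orthonormal bases of $\hat{\mathbb U}^\perp$ and $\mathbb R^r$, and remove the conditioning. By $\|\Sigma\|\le1$ and (5),

$$r\,\mathbb E\operatorname{tr}(P_{\hat U}^\perp\Sigma)\le\mathbb E\|P_{\hat U}^\perp U\|_F^2+2N\log(2r)/z.$$

We have $\|P_{\hat U}^\perp U\|_F^2\le\|U\|^2d_{\mathbb G}^2$, $d_{\mathbb G}^2\le N$ and $\mathbb E(\|U\|^2-9m)_+\le1$. So the first term on the right is at most $9m\,\mathbb E\,d_{\mathbb G}^2+N$. Finally,

$$\sqrt\Lambda=\|\Sigma^{1/2}P_U^\perp\|_F\le\|\Sigma^{1/2}P_{\hat U}^\perp\|_F+d_{\mathbb G},$$

so $\Lambda\le2\operatorname{tr}(P_{\hat U}^\perp\Sigma)+2d_{\mathbb G}^2$. The lemma follows because $2/r+4\log(2r)/(rz)\le\kappa$. ∎

The next lemma is the source of the square root. It uses no property of the pattern beyond C1 and C2.

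**Lemma 4.** $\mathbb E\Lambda\ge N\varsigma/2$.

*Proof.* Given $U$, the $b_i$ are independent. Define $\Sigma_i$ like $\Sigma$, with $b_i$ omitted. Put

$$\Gamma_i=\Gamma_{\Omega_i},\qquad v_i=b_i^{\mathsf T}\Sigma_ib_i,\qquad\bar v_i=\mathbb E[\operatorname{tr}(\Gamma_i\Sigma)\mid U].$$

The Sherman–Morrison formula gives

$$\Sigma b_i=\frac z{z+v_i}\Sigma_ib_i,\qquad\Sigma_i-\Sigma=\frac{z+v_i}{z^2}\,\Sigma b_ib_i^{\mathsf T}\Sigma. \tag{9}$$

Taking the trace of $I-\Sigma=\Sigma BB^{\mathsf T}/z$ and using $N=m-r$, we obtain

$$\sum_i\frac z{z+v_i}=\operatorname{tr}\Sigma-r\le\Lambda. \tag{10}$$

Each $\Sigma_j-\Sigma$ is positive semidefinite, of rank one and of norm at most one. So $0\le\operatorname{tr}(\Gamma_i(\Sigma_j-\Sigma))\le\rho$. By (9),

$$\sum_j(\Sigma_j-\Sigma)\preceq\frac2z(\Sigma-\Sigma^2)\preceq\frac Iz.$$

Efron–Stein, applied given $U$, therefore yields $\mathbb E(\operatorname{tr}(\Gamma_i\Sigma)-\bar v_i)^2\le\rho/z\le\kappa^2$. Together with Lemma 2, this gives

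$$\mathbb E|v_i-\bar v_i|\le4\kappa. \tag{11}$$

Define $D=\big(I+\sum_i\Gamma_i/(z+\bar v_i)\big)^{-1}$, which depends only on $U$. From $D-\Sigma=D(\Sigma^{-1}-D^{-1})\Sigma$ and (9),

$$\operatorname{tr}(P_U^\perp D)-\Lambda=\sum_i\left[\frac{b_i^{\mathsf T}\Sigma_iP_U^\perp Db_i}{z+v_i}-\frac{\operatorname{tr}(\Gamma_i\Sigma P_U^\perp D)}{z+\bar v_i}\right].$$

In each bracket the first numerator has absolute value at most one. By Lemma 2, the two numerators differ by at most $2\kappa+\rho$ in mean. By (11), each bracket then has mean absolute value at most $7\kappa/z^2$, which is at most $\varsigma/20$ by (3). Writing $\lambda=\mathbb E\Lambda/N$, we get

$$\mathbb E\operatorname{tr}(P_U^\perp D)\le N(\lambda+\varsigma/20).$$

The same estimate, with numerators $1$ and $\operatorname{tr}\Gamma_i$, combines with (10) to give

$$\mathbb E\operatorname{tr}(P_U^\perp D^{-1})\le N+\sum_i\mathbb E\frac{\operatorname{tr}\Gamma_i}{z+\bar v_i}\le N\Big(1+\frac\lambda z+\frac\varsigma{20}\Big).$$

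Since $N=\operatorname{tr}(P_U^\perp D^{1/2}D^{-1/2}P_U^\perp)$, Cauchy–Schwarz shows that the product of the two expectations is at least $N^2$. Thus

$$(\lambda+\varsigma/20)(1+\lambda/\varsigma^2+\varsigma/20)\ge1.$$

If $\lambda\le\varsigma/2$, the left side is at most $0.55\cdot1.55<1$, a contradiction. ∎

A unique coordinate carries little of the mass of its normal vector. This gives a second bound.

**Lemma 5.** $\mathbb E\Lambda\ge uN/(2m)-N\kappa$.

*Proof.* Choose one unique coordinate from each of the $u$ sets, and let $F$ project onto these coordinates. By symmetry, $\mathbb E\|FB\|_F^2=u/n$ and $\mathbb E\|FP_U^\perp\|_F^2=uN/m$. Also $(I-\Sigma^{1/2})^2\preceq I-\Sigma\preceq BB^{\mathsf T}/z$. Therefore

$$\|FP_U^\perp\|_F^2\le2\|\Sigma^{1/2}P_U^\perp\|_F^2+2\|F(I-\Sigma^{1/2})\|_F^2\le2\Lambda+2\|FB\|_F^2/z.$$

Take expectations and use $u/(nz)\le N\kappa$. ∎

*Proof (Theorem 1).* Averaging Lemmas 4 and 5 gives $\mathbb E\Lambda/N\ge\frac14(\varsigma+u/m)-\kappa$. By Lemma 3,

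$$\mathbb E\,d_{\mathbb G}^2\ge\frac{rN}{20m}\Big(\frac14\Big(\varsigma+\frac um\Big)-2\kappa\Big).$$

Since $2\kappa\le\varsigma/20$, the theorem follows. ∎

## IV. Sampling with a Hub

We now prove Theorem 2. The estimator uses slightly fewer projections than identifiability requires. This keeps the normal vectors well separated, but it leaves a kernel of dimension larger than $r$. We locate $\mathbb U$ in that kernel by means of a small, heavily sampled set of coordinates, which we call the hub.

We may assume that $\varsigma\le c_0$ for a small absolute constant $c_0$. Otherwise the bound $d_{\mathbb G}^2\le r$ suffices.

**The pattern.** The hub is $H=\{1,\dots,2r\}$. If $m-2r\le2r/\varsigma$, the other coordinates form a single, possibly empty, group. Otherwise we split them into groups with sizes between $r/\varsigma$ and $3r/\varsigma$. The first group $T$ receives $N_T=\lfloor(1-\varsigma)(|T|+r)\rfloor$ sets. Each later group receives $N_T=\lfloor(1-\varsigma)|T|\rfloor$ sets.

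For a group $T$, put $J=H\cup T$, $s=|J|$ and $\ell=s-r-N_T$. Then

$$2r\le s\le4r/\varsigma,\qquad\varsigma s/2\le\ell\le3\varsigma s,\qquad N_T\ge s/4,\qquad\sum_Ts\le3m. \tag{12}$$

The sets of the group are drawn independently, as follows. Include each $j\in J$ independently with probability

$$p_j=\frac n{2s}+\frac n{4r}\mathbf 1_{j\in H}\le\frac23,$$

and condition on obtaining exactly $n$ elements. Call this law $\pi$. A sum of independent Bernoulli variables with integer mean has that mean as a mode [17]. Since $\sum_jp_j=n$, the conditioning event has probability at least $1/(s+1)$.

We have $\pi(\omega)\propto\prod_{j\in\omega}w_j$, where $w_j$ is $p_j/(1-p_j)$ divided by $n/(2s-n)$. These weights equal $1$ on $T$. On $H$ they equal a number $\theta$ with $1\le s/(2r)\le\theta\le3s/r$. Let $W=\operatorname{diag}(w_j)$, so that $\operatorname{tr}W\le7s$.

**Lemma 6 (Identifiability).** For each group, w.o.p. the following hold for every $k\ge1$. Any $k$ of its sets cover at least $k+r$ coordinates. If the group is not the first, they also cover at least $k$ coordinates of $T$. Whenever all groups have these properties, their sets can be extended to a pattern satisfying C1–C3.

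*Proof.* Before conditioning, the union of two sets has mean size at least $4n/3$. In a later group, each set has on average at least $n/3$ elements in $T$. By Chernoff's bound, w.o.p. all these sizes are at least $5r/4$ and $r/4$ respectively, also after conditioning. This settles $k\le r/4$.

A failure with $k>r/4$ requires $k$ sets that all miss the same $\varsigma r$ or more coordinates of $J$. Since $p_j\ge r/(2s)\ge\varsigma/8$, this has probability at most $4^s(s+1)^se^{-\varsigma^2r^2/32}$. By (12) and R, that is at most $e^{-r}$.

Now take any subfamily of the sets of all groups. Its earliest group covers at least $r$ more coordinates than it has sets. Each later group adds at least one new coordinate per set. So C3 holds. Equivalently, every coordinate set $X$ with $|X|\ge r$ contains at most $|X|-r$ members of the family. Call $X$ *tight* if equality holds.

Fix a set $X_0$ of $r$ coordinates, which is tight. By inclusion–exclusion, the union of two tight sets containing $X_0$ is tight. If the family has fewer than $m-r$ members, some coordinate $j$ therefore lies in no tight set containing $X_0$. Adding $X_0\cup\{j\}$ to the family preserves C3. Repeat until there are $m-r$ sets. ∎

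The estimator will ignore the sets added in this last step.

Fix a group, and work in $\mathbb R^J$. Let $P$ project onto the span of $\tilde U=W^{1/2}U_J$. By the bounds on Gaussian singular values, w.o.p.

$$\sigma(U_H)^2\ge r/9,\qquad\|U_H\|^2\le9r,\qquad\|\tilde U\|^2\le17\theta r. \tag{13}$$

For $\omega\sim\pi$ with noisy normal vector $b$, put $x=W^{-1/2}b$. The next lemma says that $x$ is nearly isotropic in the range of $P^\perp$, with an error of second order in the noise.

**Lemma 7 (Isotropy).** There is a function $\beta$ of $U$, with $c/s\le\beta\le C/s$ w.o.p., that has the following property. If $\|S\|\le1$ and $(U,S)$ is independent of $\omega$ and its noise, then

$$|x^{\mathsf T}Sx-\beta\operatorname{tr}(SP^\perp)|\le Czr/s\quad\text{w.o.p.}$$

*Proof.* Realize the noisy projection as $V_\omega$, where $V=U_J+\varsigma Z$ and $Z$ is an independent $s\times r$ standard normal matrix. This defines $x_\omega$ for all $\omega$ at once. Let $\bar\Gamma$ be the mean of $W^{-1/2}\Gamma_\omega W^{-1/2}$ over the unconditioned Bernoulli set $\omega$, with $U$ fixed. Put $\beta=\operatorname{tr}\bar\Gamma/(s-r)$.

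Adding one coordinate to $\omega$ changes $\operatorname{tr}(SW^{-1/2}\Gamma_\omega W^{-1/2})$ by at most $\rho$. Under $\pi$, this trace is therefore within $\kappa$ of $\operatorname{tr}(S\bar\Gamma)$, except with probability $2(s+1)e^{-2\kappa^2/(s\rho^2)}$. By (3), (12) and Lemma 2,

$$|x_\omega^{\mathsf T}Sx_\omega-\operatorname{tr}(S\bar\Gamma)|\le2\kappa \tag{14}$$

except with probability at most $p=\exp(-r^c)$.

To identify $\operatorname{tr}(S\bar\Gamma)$, we average (14) with determinantal weights. Let $P_V$ project onto the span of $W^{1/2}V$. For $f\in\mathbb R^J$, the Cauchy–Binet formula for the Gram determinant of $[W^{1/2}V,f]$ reads

$$\sum_{|\omega|=n}\Big(\prod_{j\in\omega}w_j\Big)\det(V_\omega^{\mathsf T}V_\omega)\,\langle x_\omega,f\rangle^2=\det(V^{\mathsf T}WV)\,\|P_V^\perp f\|^2.$$

Let $L_\omega$ be $\det(V_\omega^{\mathsf T}V_\omega)$ divided by its expectation. Write $\mathbb E_\omega$ for the average over $\omega\sim\pi$ alone. Since $x_\omega^{\mathsf T}Wx_\omega=1$, the identity gives

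$$\frac{\mathbb E_\omega[L_\omega x_\omega x_\omega^{\mathsf T}]}{\mathbb E_\omega L_\omega}=\beta_VP_V^\perp,\qquad\beta_V=\frac1{\operatorname{tr}(WP_V^\perp)}\in\Big[\frac1{7s},\frac2s\Big]. \tag{15}$$

We check that these weights do not concentrate on the sets violating (14). The variable $L_\omega$ is a normalized product of independent variables $\chi_2^2,\dots,\chi_{r+1}^2$. So $\mathbb EL_\omega^2=(r+2)(r+3)/6\le r^2$. Also $\mathbb E\chi_k^{-1}=1/\mu_{k-1}$, so (6) gives $\mathbb EL_\omega^{-1/2}\le2r$.

By the Cauchy–Schwarz and Markov inequalities, $\mathbb E_\omega[L_\omega\mathbf 1_{(14)\text{ fails}}]\le p^{1/4}$ w.o.p. By the Jensen and Markov inequalities, $\mathbb E_\omega L_\omega\ge p^{1/8}$ w.o.p. The left side of (14) never exceeds $1+s\rho\le r$. Hence, w.o.p.,

$$|\beta_V\operatorname{tr}(SP_V^\perp)-\operatorname{tr}(S\bar\Gamma)|\le3\kappa.$$

The case $S=I$ gives $|\beta_V-\beta|(s-r)\le3\kappa$. This proves the bounds on $\beta$, and shows that w.o.p.

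$$|\beta\operatorname{tr}(SP_V^\perp)-\operatorname{tr}(S\bar\Gamma)|\le6\kappa. \tag{16}$$

By symmetry, (16) also holds w.o.p. with $Z$ replaced by $-Z$. Let $P(t)$ project onto the span of $\tilde U+tW^{1/2}Z$. By (13), the singular values of $\tilde U$ have order $\sqrt s$. Likewise $\|W^{1/2}Z\|\le C\sqrt s$ w.o.p. So $\|P''(t)\|\le C$ for $|t|\le c_0$.

It follows that $P(\varsigma)+P(-\varsigma)-2P$ has norm at most $Cz$. Its rank is at most $2r$. Averaging the two versions of (16) gives

$$|\beta\operatorname{tr}(SP^\perp)-\operatorname{tr}(S\bar\Gamma)|\le6\kappa+Czr/s.$$

Combine this with (14), and note that $\kappa\le\varsigma^3/4\le zr/s$. ∎

Let $x_1,\dots,x_{N_T}$ be the rescaled normal vectors of the group. Let $K$ project onto their orthogonal complement in $\mathbb R^J$, and let $P_H$ project onto the hub coordinates. The rank of $K$ exceeds that of $P$ by at least $\ell$. Nevertheless, their hub columns are close.

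**Lemma 8.** W.o.p., $\|(K-P)P_H\|_F^2\le C\varsigma r$.

*Proof.* Define $K_i$ like $K$, with $x_i$ omitted, and put $t_i=x_i^{\mathsf T}K_ix_i$. We apply Lemma 7 to all $i$ at once by a union bound. Since $\operatorname{tr}(K_iP^\perp)\ge\ell$ and $c_0$ is small,

$$t_i\ge\beta\ell-Czr/s\ge c\varsigma.$$

So the $x_i$ are linearly independent, and the vectors $K_ix_i/t_i$ form the dual basis of their span. Thus $I-K=\sum_iK_ix_ix_i^{\mathsf T}/t_i$. For any $M$ depending only on $U$, with $0\preceq M\preceq I$, Lemma 7 gives w.o.p.

$$\operatorname{tr}(M(I-K))=\sum_i\frac{\beta\operatorname{tr}(P^\perp MK_i)+O(zr/s)}{t_i}. \tag{17}$$

The error terms sum to $O(\varsigma r)$.

First take $M=P$. The main terms vanish, so

$$\|(I-K)P\|_F^2=\operatorname{tr}(P(I-K))\le C\varsigma r.$$

Consequently $\operatorname{tr}(P^\perp K_i)\le\ell+1+C\varsigma r$, and Lemma 7 gives $t_i\le C\varsigma$.

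Next take $M=P^\perp P_HP^\perp$. The left side of (17) is at most $2r$, and $\operatorname{tr}(P^\perp MK_i)\ge\operatorname{tr}(MK)$. Since $N_T\beta\ge c$,

$$2r\ge\frac c\varsigma\operatorname{tr}(MK)-C\varsigma r.$$

Hence $\|KP^\perp P_H\|_F^2=\operatorname{tr}(MK)\le C\varsigma r$. The lemma follows from $K-P=KP^\perp-(I-K)P$. ∎

**The estimator.** Let $\phi(t)=t/\max(t,1/200)^2$ for $t\ge0$. For each group compute

$$\hat Y_T=\sqrt\theta\,W^{-1/2}K_{JH}\,\phi(K_{HH}),$$

where the subscripts of $K$ select rows and columns. Assemble an $m\times2r$ matrix $\hat Y$ by taking the rows in each group $T$ from $\hat Y_T$, and the rows in $H$ from the first group. Let $\hat{\mathbb U}$ be spanned by the top $r$ left singular vectors of $\hat Y$.

*Proof (Theorem 2).* Let $Y=UU_H^\dagger$, where $\dagger$ denotes the pseudoinverse. Its column space is $\mathbb U$. Under (13), the nonzero eigenvalues of $P_{HH}$ are at least $\theta\sigma(U_H)^2/\|\tilde U\|^2>1/200$. So $\phi(P_{HH})=P_{HH}^\dagger$, and

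$$\sqrt\theta\,W^{-1/2}P_{JH}\,\phi(P_{HH})=U_JU_H^\dagger=Y_J.$$

The function $\phi$ is bounded and Lipschitz, hence Lipschitz on positive semidefinite matrices in the Frobenius norm. By Lemma 8, w.o.p.,

$$\|\hat Y_T-Y_J\|_F^2\le C\theta\varsigma r\le C\varsigma s.$$

Let $\mathcal E$ be the event that $\sigma(U)^2\ge m/20$ and that the first two bounds in (13) hold. Since $m\ge2r$, it holds w.o.p. On $\mathcal E$ we always have $\|\hat Y_T-Y_J\|_F^2\le Cs+C\|U_J\|_F^2/r$, and this bound has second moment at most $Cs^2$. Applying Cauchy–Schwarz on the exceptional event gives

$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat Y_T-Y_J\|_F^2\big]\le C\varsigma s. \tag{18}$$

By Markov's inequality, with probability at least $1/2$ the sets of the group satisfy (18) conditionally, with $2C$ in place of $C$. For each group, fix such a choice that also has the properties in Lemma 6. Extend the resulting family to a pattern satisfying C1–C3. For this fixed pattern, (12) gives

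$$\mathbb E\big[\mathbf 1_{\mathcal E}\|\hat Y-Y\|_F^2\big]\le C\varsigma m.$$

On $\mathcal E$, the $r$th singular value of $Y$ is at least $\sigma(U)/\|U_H\|\ge\sqrt{m/(180r)}$. The matrix $P_{\hat U}\hat Y$ is a best rank-$r$ approximation of $\hat Y$, and $Y$ has rank $r$. Therefore

$$\sqrt{\frac m{180r}}\;d_{\mathbb G}\le\|P_{\hat U}^\perp Y\|_F\le\|Y-P_{\hat U}\hat Y\|_F\le2\|Y-\hat Y\|_F.$$

We conclude that $\mathbb E\,d_{\mathbb G}^2\le Cr\varsigma+r\,\mathbb P(\mathcal E^c)\le Cr\varsigma$. ∎

## V. Conclusions

In the Gaussian model with large $r$, $m\ge2r$ and $r^{-1/20}\le\varsigma\le1$, the best mean-square chordal error obtainable from $m-r$ projections onto $r+1$ coordinates has order $r\varsigma$. A pattern with a hub attains this order for every such $m$. A pattern that gives every projection a unique coordinate has mean-square error of order $r$.

The results do not cover small $r$ or noise below $r^{-1/20}$. In particular, they do not decide whether (2) is sharp in the very-low-noise range where it is informative. We have not optimized the constants or the exponent $1/20$. Lemma 2 suggests that the mechanism persists down to $\varsigma\approx r^{-1/2}$, where the noise stops spreading the normal vectors, but we have not proved this.
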